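# SMOOTH PSEUDO-CONCAVE PROGRAMS OVER COMPACT CONVEX SETS ARE CONCAVE FRACTIONAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far the saddlepoint duality of fractional programming extends. A function $f$ with locally Lipschitz gradient on an open convex set is shown to be pseudo-concave if and only if, on each compact convex subset, $f(x)=\sup\{n(x,t)/t : 0<t\le 1\}$ for some concave function $n$. No curvature of the level sets is assumed, and $f$ need not be concavifiable. Consequently, a program over such a subset, with objective and constraints of this kind, has a saddlepoint for an explicit fractional Lagrangian, provided that the Slater condition holds and no unconstrained maximizer is feasible.

Among upper semicontinuous objectives, those for which one positive denominator closes the duality gap for all concave constraints with a Slater point are exactly the optimal value functions of solvable concave-convex fractional programs. We also identify the value functions of bounded linear fractional programs with one right-hand-side parameter. Examples show that the additional variable is needed, that no weaker modulus of continuity for the gradient guarantees duality, and that duality can fail for the minimum of two linear ratios.

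## Introduction

Let $X\subseteq R^N$ be convex and let $g:X\to R^m$ be concave. The problem

$$v=\sup\{f(x): x\in X,\ g(x)\ge 0\}\tag{P}$$

is a concave-convex fractional program when $f=n/d$, where $n$ is concave and $d$ is positive and either affine or, if $n\ge0$, convex. Although $f$ need not be concave, the fractional Lagrangian $f(x)+ug(x)/d(x)$ has no duality gap. That is,

$$v=\min_{u\ge0}\ \sup_{x\in X}\Big\{f(x)+u\,\frac{g(x)}{d(x)}\Big\}\tag{D}$$

whenever there is a Slater point, meaning a point $\hat x\in X$ with $g(\hat x)>0$. Equation (D) makes sense for any objective $f$ and any positive function $d$. We ask which objectives admit a function $d$, chosen without reference to the constraints, that makes it true.

The Lagrangian is due to Gol'stein [13], and its theory was developed by Bector [2], Schaible [24], and Bitran and Magnanti [4]. Two observations in [4] prompt our question. The first is that few large nonconvex classes were known to have a saddlepoint theory. The second is that the optimal value of a concave-convex fractional program is a quasi-concave function of its right-hand side. We show that the objectives satisfying (D) are precisely these value functions. Our main result is that they include every smooth pseudo-concave function on a compact convex set free of stationary points. Stationary points can be admitted by letting $d$ vanish there.

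Earlier work on quasi-concave objectives has followed three routes. The first, opened by de Finetti [10] and Fenchel [12], seeks an increasing $\psi$ for which $\psi\circ f$ is concave. Kannai [16] and Connell and Rasmusen [7] give criteria for its existence. Smoothness does not suffice, since flat level sets that are not parallel rule it out [1], [22]. The second route is surrogate duality [14], [18], which closes the gap but keeps a constraint in the inner problem and has only a quasi-convex dual objective. The third uses Lagrangians that are nonlinear in the constraint functions [17], [23]. In (D), by contrast, the constraints enter linearly and the dual objective is convex.

A typical case is the following affine variant of an example of Arrow and Enthoven [1]. For $x_2>0$,

$$x_1+\sqrt{x_1^2+x_2}\;=\;\max_{t\ge1}\ \frac{2x_1+2\sqrt{x_2(t-1)}}{t}.\tag{E}$$

No strictly increasing transform of the left side is concave, or even a concave-convex ratio. Yet the numerator on the right is concave in $(x,t)$.

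Section 1 characterizes (D) by an inequality along line segments. Section 2 contains the main theorem, together with a global form of it that extends the Charnes and Cooper transformation [5] to objectives that are not ratios. Section 3 derives duality with pseudo-concave constraints. Section 4 treats optimal value functions, and section 5 gives the counterexamples.

Several ingredients come from elsewhere. Inequality (1.1) appears for value functions in the proof of [4, Lemma 4.1], and the weighted mean in it is familiar from weighted utility [6]. Its differential form (2.3) is well known when $f$ is given as a ratio; see, for instance, [21, Theorem 8]. Inequalities whose weights may depend on both points define the B-vex functions [3]. Our use of convexity along rays is suggested by the duality between direct and indirect utility [8], and in particular by the relation between the curvature of a function and the ray curvature of its dual studied by Martínez-Legaz and Quah [20]. Grimmer [15] develops a different transformation that is also evaluated along rays. We are not aware of an earlier statement of the representation theorem or of the characterization of (D).

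## 1. Denominators

Let $X\subseteq R^N$ be convex and let $f:X\to R$. We call $d:X\to(0,\infty)$ a *denominator* for $f$ if

$$\sum_j\lambda_j\,d(x^j)\,[f(x^j)-f(y)]\le 0\tag{1.1}$$

whenever $y=\lambda_1x^1+\lambda_2x^2$ is a convex combination of two points of $X$. In words, $f(y)$ is at least the mean of the $f(x^j)$ with weights $\lambda_jd(x^j)$. We do not require $d$ to be convex or continuous.

The denominator of a concave-convex ratio has this property. So does $\psi'(f)$ when $\psi\circ f$ is concave and $\psi$ is concave with $\psi'>0$, because $\psi'(k)(k-k')\le\psi(k)-\psi(k')$.

**Lemma 1.1**: If $d$ is a denominator for $f$, then $f$ is quasi-concave and (1.1) holds for convex combinations of any finite number of points.

**Proof**: Quasi-concavity is immediate. Given $y=\sum\lambda_jx^j$, let $k$ be the mean of the $f(x^j)$ with weights $\lambda_jd(x^j)$. Then $\lambda$ belongs to the polytope

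$$\Big\{\mu\ge0:\ \sum\mu_j=1,\ \ \sum\mu_jd(x^j)[f(x^j)-k]=0\Big\}.$$

An extreme point $\mu$ has at most two positive components, so $f(\sum\mu_jx^j)\ge k$ by (1.1). Since $y$ is a convex combination of these points, $f(y)\ge k$. //

We use the standard multiplier theorem [19] in the following form. Let $\gamma_0,\dots,\gamma_m$ be real concave functions on a convex set $Y$. Suppose that $\gamma_1,\dots,\gamma_m$ are all positive at some point, and that $\gamma_0\le0$ wherever they are all nonnegative. Then $\gamma_0+\sum u_i\gamma_i\le0$ on $Y$ for some $u\ge0$.

**Theorem 1.1**: Let $f$ be upper semicontinuous on $X$ and let $d:X\to(0,\infty)$. The following are equivalent:

(i) $d$ is a denominator for $f$.

(ii) There are a convex set $Y\subseteq X\times(0,\infty)$ containing the graph of $d$ and a concave function $n$ on $Y$ such that $n(x,t)/t\le f(x)$ on $Y$, with equality at $t=d(x)$.

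(iii) Equation (D) holds for every concave $g$ with a Slater point.

(iv) Equation (D), with inf in place of min, holds for every affine $g$ with a Slater point.

Semicontinuity is used only in passing from (iv) to (i).

**Proof**: (i) ⇒ (ii). Let $Y$ be the convex hull of the graph of $d$, and let

$$n(x,t)=\sup\Big\{\sum\lambda_jd(x^j)f(x^j):\ \sum\lambda_j\,(x^j,d(x^j))=(x,t)\Big\},$$

the supremum being over finite convex combinations. Lemma 1.1 gives $n(x,t)\le tf(x)$, so $n$ is finite. It is concave by construction, and the one-point combination gives equality at $t=d(x)$.

(ii) ⇒ (iii). The right side of (D) is always at least $v$, so assume that $v<+\infty$. Then $n(x,t)-vt\le0$ at every point of $Y$ with $g(x)\ge0$. Hence $n(x,t)-vt+ug(x)\le0$ on $Y$ for some $u\ge0$. Put $t=d(x)$ and divide by $t$.

(iii) ⇒ (iv) is clear.

(iv) ⇒ (i). Let $y=\sum\lambda_jx^j$ and $\eta>0$. Choose $\varepsilon>0$ so that $f\le f(y)+\eta$ on the part of $X$ satisfying the $2N$ constraints $\varepsilon\pm(x_i-y_i)\ge0$. Write these as $g(x)\ge0$. By (iv), some $u\ge0$ satisfies

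$$d(x)[f(x)-f(y)-2\eta]\le-ug(x)\qquad\text{for all }x\in X.$$

Average over the $x^j$ with weights $\lambda_j$. The right side becomes $-ug(y)\le0$, and letting $\eta\to0$ gives (1.1). //

### A Test for Bounded Denominators

The unknown $d$ can be eliminated. Suppose that $f$ is quasi-concave and $f(x)<f(x')$. Write $y_\lambda=(1-\lambda)x+\lambda x'$ and define

$$\kappa_f(x,x')=\inf\Big\{\frac{(1-\lambda)[f(y_\lambda)-f(x)]}{\lambda\,[f(x')-f(y_\lambda)]}:\ 0<\lambda<1,\ f(y_\lambda)<f(x')\Big\}\in[0,+\infty].$$

Rearranging (1.1) shows that a positive function $d$ is a denominator if and only if

$$d(x')\le\kappa_f(x,x')\,d(x)\qquad\text{whenever }f(x)<f(x').\tag{1.2}$$

A *chain* is a finite sequence of points of $X$ along which $f$ strictly increases and $\kappa_f$ is finite on successive pairs. Its *product* is the product of these values of $\kappa_f$. A single point has product 1.

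**Theorem 1.2**: Let $C\ge1$. A quasi-concave function has a denominator with values in $[1/C,1]$ if and only if every chain has product at least $1/C$.

**Proof**: Necessity follows by multiplying (1.2) along a chain. For sufficiency, let $d(x)$ be the infimum of the products of the chains ending at $x$. Then $1/C\le d\le1$, and appending $x'$ to these chains gives (1.2). //

## 2. Transformations of Pseudo-Concave Functions

Let $U\subseteq R^N$ be open and convex. We call $f:U\to R$ *smooth* if it has a locally Lipschitz gradient. It is *pseudo-concave* if

$$f(x)>f(y)\quad\text{implies}\quad\nabla f(y)(x-y)>0 .$$

Such a function is quasi-concave, and its stationary points are its maximizers over $U$ [19].

Fix a smooth pseudo-concave $f$ and a nonempty compact convex set $X\subset U$. Let $X^\circ$ be the set of nonstationary points of $X$. If $X$ contains a stationary point, call it $x^0$. Otherwise choose $x^0\in U$ with $f(x^0)>\max_Xf$. Translate so that $x^0=0$, and put $k^*=f(0)$. In both cases $X^\circ=\{x\in X:f(x)<k^*\}$, and

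$$a(w)=-\nabla f(w)\,w$$

is positive wherever $f(w)<k^*$.

Choose $\delta>0$ so that $W=(1+\delta)\,\mathrm{conv}(X\cup\{0\})$ lies in $U$. Let $R_0=\max_W|w|$, let $\Lambda$ be a Lipschitz constant for $\nabla f$ on $W$, and let $k_0=\min_Wf$. Put $I=[k_0,\max_Xf]$ if $X^\circ=X$, and $I=[k_0,k^*)$ otherwise. For $k\in I$ define

$$\alpha(k)=\min\{a(w):w\in W,\ f(w)\le k\}>0,\qquad M(k)=\frac{\Lambda R_0^2}{\alpha(k)^2}+\frac{2+1/\delta}{\alpha(k)} .$$

Let $\varphi$ be any $C^2$ function on $I$ satisfying

$$\varphi\ge1,\qquad\varphi'\ge M\varphi,\qquad\varphi''\ge M\varphi'.\tag{2.1}$$

Since $M$ is finite and nondecreasing, it has a nondecreasing $C^1$ majorant $K$, and $\varphi(k)=\exp\int_{k_0}^kK$ will do. For $x\in X^\circ$ set

$$s(x)=\varphi'(f(x))\,a(x),\qquad d(x)=1/s(x).\tag{2.2}$$

By (2.1), $s(x)\ge(2+1/\delta)\varphi(f(x))$. In particular $0<d\le1$.

Concavification composes $f$ with a sharply concave function and must control curvature in every direction. We compose it with a sharply *convex* function and need control only along rays through $x^0$. These rays cross the level sets transversally, so the curvature of the level sets plays no role.

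**Lemma 2.1**: For all $x,y\in X^\circ$,

$$d(x)\,[f(x)-f(y)]\le d(y)\,\nabla f(y)(x-y).\tag{2.3}$$

**Proof**: Let $p(y)=-\nabla f(y)/a(y)$ and $\sigma_1=p(y)x$. Then $p(y)y=1$ and $\nabla f(y)(x-y)=a(y)(1-\sigma_1)$. We first show that

$$\varphi(f(y))\ge\varphi(f(x))+s(x)\,[p(y)x-1].\tag{2.4}$$

If $\sigma_1<1/(1+\delta)$, the lower bound on $s(x)$ makes the right side negative, and (2.4) holds.

Otherwise, $x/\sigma\in W$ for all $\sigma$ between $1$ and $\sigma_1$. Put $h(\sigma)=f(x/\sigma)$ on this interval. Since $\nabla f(y)(x/\sigma_1-y)=0$, pseudo-concavity gives $h(\sigma_1)\le f(y)$. Thus $h$ has values in $I$ at both endpoints. If $\sigma_+$ is the larger endpoint, then $x/\sigma_+$ lies between $x/\sigma$ and $0$, so $h(\sigma_+)\ge\min\{h(\sigma),k^*\}$. As $h(\sigma_+)<k^*$, we obtain $h(\sigma)\le h(\sigma_+)$. Hence $h$ has values in $I$ throughout.

Write $w=x/\sigma$. The derivative $h'(\sigma)=-\nabla f(x/\sigma)x/\sigma^2=a(w)/\sigma$ is Lipschitz, and almost everywhere $h''(\sigma)\ge-[2a(w)+\Lambda R_0^2]/\sigma^2$. Since $a(w)\ge\alpha(h(\sigma))$, condition (2.1) gives

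$$(\varphi\circ h)''\ge\frac{\varphi'(h)}{\sigma^2}\Big[M(h)\,a(w)^2-2a(w)-\Lambda R_0^2\Big]\ge0$$

almost everywhere. So $\varphi\circ h$ is convex, and its derivative at $\sigma=1$ is $s(x)$. Therefore

$$\varphi(f(y))\ge\varphi(h(\sigma_1))\ge\varphi(f(x))+s(x)(\sigma_1-1),$$

which is (2.4).

Finally, convexity of $\varphi$ and (2.4) give

$$\varphi'(f(y))\,[f(x)-f(y)]\le\varphi(f(x))-\varphi(f(y))\le s(x)\,\frac{\nabla f(y)(x-y)}{a(y)} .$$

Divide by $s(x)\varphi'(f(y))$. //

**Theorem 2.1**: A smooth function $f$ on an open convex set $U$ is pseudo-concave if and only if, for every compact convex $X\subset U$, there is a concave function $n$ on $X\times(0,1]$ with

$$f(x)=\sup_{0<t\le1}\frac{n(x,t)}{t}\qquad\text{for all }x\in X.\tag{2.5}$$

In that case $n$ can be chosen so that, at every nonstationary point, the supremum is attained at the value $t=d(x)$ of (2.2). If $X$ contains no stationary point, $d$ is a denominator for $f$ on $X$.

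**Proof**: Suppose that $f$ is pseudo-concave, and define

$$n(x,t)=\min\Big\{k^*t,\ \inf_{y\in X^\circ}\big[f(y)\,t+d(y)\nabla f(y)(x-y)\big]\Big\}.\tag{2.6}$$

This is an infimum of affine functions with bounded coefficients, so it is finite and concave.

Let $x\in X^\circ$. Taking $y=x$ gives $n(x,t)\le tf(x)$. At $t=d(x)$, Lemma 2.1 shows that every term in (2.6) is at least $tf(x)$, so equality holds.

Let $x$ be stationary, so that $f(x)=k^*$ and $n(x,t)\le tf(x)$. The quantity $d(y)\nabla f(y)(x-y)$ is positive and continuous on $X^\circ$. Given $k<k^*$, it is bounded away from zero on the compact set $\{y\in X:f(y)\le k\}$. For small $t$, every term in (2.6) is therefore at least $kt$. This proves (2.5).

If $X^\circ=X$, apply (2.3) with $x=x^j$ and $y=\sum\lambda_jx^j$, and average. This gives (1.1).

Conversely, suppose that (2.5) holds on the segment joining $y$ to $x$, where $f(x)>f(y)$. Choose $t_1$ with $\eta=n(x,t_1)-f(y)t_1>0$. Given $0<\lambda<1$ and $0<\varepsilon<\lambda\eta$, choose $t_0$ with $n(y,t_0)-f(y)t_0\ge-\varepsilon$. At $(y_\lambda,t_\lambda)=(1-\lambda)(y,t_0)+\lambda(x,t_1)$, concavity gives

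$$t_\lambda[f(y_\lambda)-f(y)]\ge n(y_\lambda,t_\lambda)-f(y)t_\lambda\ge\lambda\eta-\varepsilon .$$

Since $t_\lambda\le1$ and $\varepsilon$ is arbitrary, $f(y_\lambda)-f(y)\ge\lambda\eta$. Thus $\nabla f(y)(x-y)\ge\eta>0$. //

**Remarks**: (1) For every convex $F\subseteq X$, maximizing $f$ over $F$ has the same value as the concave fractional program $\sup\{n(x,t)/t:x\in F,\ 0<t\le1\}$. The same $n$ serves for all $F$.

(2) If $X$ contains no stationary point, $K$ may be constant. In the original coordinates, and up to a constant factor, the denominator is then

$$d(x)=\frac{e^{-Kf(x)}}{\nabla f(x)(x^0-x)} .$$

In this case $\varphi(k)=(1+k-k_0)^\ell$ also satisfies (2.1) for a large integer $\ell$. With that choice, $1/d$ is a polynomial whenever $f$ is.

### A Global Transformation

When the upper level sets are compact, one transformation serves on all of $U$, and it loses no differentiability.

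**Theorem 2.2**: Let $f$ be nonconstant, pseudo-concave and of class $C^r$ on $U$, where $2\le r\le\infty$. Suppose that $\{x\in U:f(x)\ge k\}$ is compact for each $k>\inf f$. Place the origin at a maximizer, and let $U^\circ$ be the set of nonstationary points. Then there are a $C^\infty$ function $\varphi$ on $I=(\inf f,\max f)$ with $\varphi'>0$, and a convex function $G:R^N\to R$ of class $C^r$ away from the origin, such that

$$\varphi(f(x))=\max_{s>0}\,[\,s-G(sx)\,]\qquad(x\in U^\circ),\tag{2.7}$$

$$G(z)=\max\{\rho-\varphi(f(z/\rho)):\ \rho>0,\ z/\rho\in U^\circ\}\qquad(z\ne0).\tag{2.8}$$

The problem in (2.8) is the maximization of a strictly concave function over an interval.

**Proof**: A minimizer of $f$ would be stationary, and so a maximizer. Hence there is none, and $U^\circ=f^{-1}(I)$. Preimages of compact subintervals of $I$ are compact. Therefore

$$M(k)=\max_{f(w)=k}\frac{2a(w)+|w^T\nabla^2f(w)w|}{a(w)^2},\qquad B(k)=\max_{f(w)=k}\big|\log\big(a(w)|w|\big)\big|$$

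are bounded on compact subintervals. Choose a $C^\infty$ function $\Phi$ on $I$ with $\Phi'>M$, such that $\Phi-B\to+\infty$ at the right end of $I$ and $\Phi+B\to-\infty$ at the left end. It suffices to make $\Phi'$ large enough on each member of a locally finite partition of $I$ into compact intervals. Let $\varphi'=e^\Phi$, and define $s$ and $p$ as before.

Fix $z\ne0$. The ray through $z$ leaves each compact upper level set while still in $U$. Thus the admissible $\rho$ form an open interval, on which $f(z/\rho)$ increases through all of $I$. With $x=z/\rho$, the first two derivatives of $\varphi(f(z/\rho))$ are

$$\frac{s(x)}{\rho}=\frac{s(x)|x|}{|z|}\qquad\text{and}\qquad\frac{\varphi'}{\rho^2}\big[\Phi'a(x)^2+x^T\nabla^2f(x)x-2a(x)\big]>0 .$$

By the choice of $\Phi$, the first derivative runs from $0$ to $+\infty$. So (2.8) has a unique maximizer, characterized by $z=s(x)x$, and $G(z)=s(x)-\varphi(f(x))$. By the implicit function theorem, $x$ is a $C^{r-1}$ function of $z$. Since $\nabla G(z)=p(x)$, the function $G$ is $C^r$ for $z\ne0$.

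Next, (2.4) holds for all $x,y\in U^\circ$. To see this, choose $\sigma$ with $f(x/\sigma)=f(y)$. Quasi-concavity gives $\nabla f(y)(x/\sigma-y)\ge0$, that is, $p(y)x\le\sigma$. Convexity along the ray gives $\varphi(f(y))\ge\varphi(f(x))+s(x)(\sigma-1)$, and (2.4) follows.

With $z=s(x)x$, inequality (2.4) and its case of equality $y=x$ say that

$$G(z)=\sup_{y\in U^\circ}[\,p(y)z-\varphi(f(y))\,].$$

The right side is convex on $R^N$. It is finite away from the origin, hence also at the origin, where we use it to define $G$. Taking $y=x$ gives $G(sx)\ge s-\varphi(f(x))$ for all $s>0$, with equality at $s=s(x)$. This is (2.7). //

For any convex $F\subseteq U^\circ$, maximizing $f$ over $F$ is thus equivalent to the concave program

$$\sup\{s-G(z):\ s>0,\ z/s\in F\}.$$

The substitution $z=sx$ is that of Charnes and Cooper. Once the origin and $\varphi$ are fixed, $G$ and its gradient are found by one line search.

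## 3. Duality

We now allow the constraints to be pseudo-concave as well. Let $f_0,\dots,f_m$ be smooth and pseudo-concave on $U$, let $X\subset U$ be compact and convex, and consider

$$v(b)=\max\{f_0(x):x\in X,\ f_i(x)\ge b_i\ \ (i=1,\dots,m)\}.\tag{3.1}$$

Let $d_i$ and $n_i$ be given by (2.2) and (2.6) for $f_i$, and put $d_i=0$ at the stationary points of $f_i$. Each $d_i$ is built from $f_i$ and $X$ alone. On $X^\circ=\{x\in X:\nabla f_0(x)\ne0\}$ define

$$L(x,u)=f_0(x)+\sum_{i=1}^mu_i\,\frac{d_i(x)}{d_0(x)}\,[f_i(x)-b_i].$$

If a stationary point of $f_0$ is feasible, it solves (3.1) and no multipliers are needed. The next theorem covers the remaining case.

**Theorem 3.1**: Suppose that some $\hat x\in X$ has $f_i(\hat x)>b_i$ for $i=1,\dots,m$, and that no stationary point of $f_0$ is feasible. Then there is a $\bar u\ge0$ such that every optimal solution $\bar x$ satisfies

$$L(x,\bar u)\le L(\bar x,\bar u)=v(b)\le L(\bar x,u)\qquad\text{for all }x\in X^\circ,\ u\ge0 .$$

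In particular $v(b)=\min_{u\ge0}\sup_{x\in X^\circ}L(x,u)$. The same holds with $d_i\equiv1$ for any constraint functions that are concave.

**Proof**: On $X\times(0,1]^{m+1}$ consider the concave functions

$$\gamma_0=n_0(x,t_0)-v(b)\,t_0,\qquad\gamma_i=n_i(x,t_i)-b_it_i\quad(i=1,\dots,m).$$

For a concave constraint we may use $\gamma_i=f_i(x)-b_i$ instead. By (2.5), if $\gamma_1,\dots,\gamma_m\ge0$ then $x$ is feasible, and so $\gamma_0\le0$. Also by (2.5), $\gamma_1,\dots,\gamma_m$ are positive at $\hat x$ for suitable $t_i$. Hence $\gamma_0+\sum\bar u_i\gamma_i\le0$ everywhere, for some $\bar u\ge0$.

Fix $x\in X^\circ$. If $x$ is not stationary for $f_i$, put $t_i=d_i(x)$, so that $n_i(x,t_i)=d_i(x)f_i(x)$. If it is stationary, (2.6) gives $n_i(x,t_i)\ge t_i\min_Xf_i$, and we let $t_i\to0$. In the limit,

$$d_0(x)[f_0(x)-v(b)]+\sum\bar u_id_i(x)[f_i(x)-b_i]\le0,$$

which says that $L(x,\bar u)\le v(b)$. An optimal $\bar x$ lies in $X^\circ$, and its feasibility gives $L(\bar x,u)\ge v(b)$ for every $u\ge0$. //

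**Remarks**: Suppose that the constraints are concave, and write them as $g(x)\ge b$, with $d_i\equiv1$ and $d=d_0$.

(1) The multipliers give a global sensitivity bound. If $x'\in X^\circ$ solves the problem with right-hand side $b'$, then

$$d(x')\,[v(b')-v(b)]\le-\bar u\,(b'-b).$$

(2) When $X^\circ=X$, primal points can be recovered as in generalized programming. Let $\mu_j\ge0$ satisfy $\sum\mu_j=1$ and $\sum\mu_j[g(x^j)-b]/d(x^j)\ge0$. The average of the $x^j$ with weights $\mu_j/d(x^j)$ is feasible, and by Lemma 1.1 its objective value is at least $\sum\mu_jf_0(x^j)$.

## 4. Optimal Value Functions

Consider a concave-convex fractional program, in any number of variables, whose right-hand side depends linearly on a parameter vector $\Theta$ in a convex set $\Omega$:

$$v(\Theta)=\sup\{n(z)/d(z):z\in Z,\ g(z)\ge A\Theta\}.\tag{4.1}$$

We call it *solvable* if the supremum is attained for every $\Theta\in\Omega$. Bitran and Magnanti show that $v$ is quasi-concave. The next result identifies the functions that occur.

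**Theorem 4.1**: A function $v:\Omega\to R$ is the value function of a solvable program (4.1) if and only if it has a denominator. In particular, this is so for every smooth pseudo-concave function restricted to a compact convex set without stationary points.

**Proof**: Necessity is the argument of [4, Lemma 4.1]. Choose an optimal $z(\Theta)$ for each $\Theta$. Given $\Theta=\sum\lambda_j\Theta^j$, let $k$ be the mean of the $v(\Theta^j)$ with weights $\lambda_jd(z(\Theta^j))$. The function $n-kd$ is concave, so it is nonnegative at $\sum\lambda_jz(\Theta^j)$, which is feasible for $\Theta$. Thus $v(\Theta)\ge k$, and $d(z(\cdot))$ is a denominator.

For sufficiency, use Theorem 1.1(ii) with $z=(x,t)$, $Z=Y$ and the constraints $x\ge\Theta$, $-x\ge-\Theta$. The last assertion follows from Theorem 2.1. //

For linear fractional programs with one parameter, the class has an elementary description. A function on an interval is *piecewise linear fractional* if finitely many closed subintervals cover the interval, and on each of them the function is a ratio of affine functions with positive denominator.

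**Theorem 4.2**: For a real function $v$ on a compact interval $\Omega$, the following are equivalent:

(i) $v$ is the value function of a linear fractional program with right-hand side $b+\Theta y$, whose feasible regions for $\Theta\in\Omega$ are nonempty and bounded and whose denominator is positive on them.

(ii) $v$ is continuous and piecewise linear fractional, and it is first strictly increasing, then constant, and then strictly decreasing. Any of these phases may be absent.

**Proof**: (i) ⇒ (ii). The triples $(\Theta,n(z),d(z))$, with $z$ feasible for $\Theta\in\Omega$, form a polytope. Its sections at fixed $\Theta$ vary continuously, so $v$ is continuous. The ratio is maximized at a vertex of the section, and this lies on an edge of the polytope. Between successive $\Theta$-coordinates of vertices, $v$ is therefore the maximum of finitely many linear fractional functions. Two distinct such functions agree at no more than two points, so $v$ is piecewise linear fractional.

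By Theorem 4.1, $v$ has a denominator. So it is quasi-concave, and strictly between two points with different values it exceeds the smaller value. This gives the three phases.

(ii) ⇒ (i). We may assume that $v$ is not constant. Let $k_0<\dots<k_J$ be its values at the endpoints of its pieces, and cut both monotone branches at these levels. A piece has *index* $j$ if its values run between $k_{j-1}$ and $k_j$. On such a piece write $v=n/d$, with $n$ and $d$ affine and scaled so that $d=\varepsilon^j$ at the end where $v=k_j$. Give the constant phase index $J+1$, with $d=\varepsilon^{J+1}$ and $n=k_Jd$.

There is a $C\ge1$, independent of $\varepsilon$, such that $\varepsilon^j/C\le d\le C\varepsilon^j$ on pieces of index $j$, and $1/C\le|v'|\le C$ on the monotone pieces. Take $\varepsilon=C^{-4}$. Let $P$ be the convex hull of the segments $\{(\Theta,n(\Theta),d(\Theta))\}$ belonging to the pieces. We claim that $v(\Theta)$ is the value of the linear fractional program

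$$\max\{n/d:\ (\theta,n,d)\in P,\ \theta=\Theta\}.$$

This value clearly lies between $v(\Theta)$ and $k_J$. By symmetry, it remains to treat a point $\bar\Theta$ of the rising branch with $k=v(\bar\Theta)<k_J$, say $k_{j-1}\le k<k_j$. On the rising piece of index $j$ we have $n-kd=u(\Theta-\bar\Theta)$, where $u=d(\bar\Theta)v'(\bar\Theta)$ is computed on that piece and lies in $[\varepsilon^j/C^2,\,C^2\varepsilon^j]$. It suffices to show that

$$n-kd=d\,(v-k)\le u\,(\Theta-\bar\Theta)\tag{4.2}$$

on every other piece, since then $n-kd\le u(\theta-\bar\Theta)$ on $P$.

On rising pieces of smaller index, $\Theta\le\bar\Theta$ and

$$d\,(k-v)\ge\varepsilon^{j-1}C^{-2}(\bar\Theta-\Theta)\ge u(\bar\Theta-\Theta).$$

All remaining pieces have $\Theta\ge\bar\Theta$. On those of smaller index, $v\le k$. On those of larger index,

$$d\,(v-k)\le C^2\varepsilon^{j+1}(\Theta-\bar\Theta)\le u(\Theta-\bar\Theta).$$

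On the falling piece of index $j$, if there is one, the affine function $n-kd$ equals $\varepsilon^j(k_j-k)$ at one end and is nonpositive at the other. The number $\varepsilon^j(k_j-k)$ is also the value of $u(\Theta-\bar\Theta)$ at the top of the rising piece of index $j$, which lies no further to the right. So (4.2) holds here too. //

## 5. Limits of the Representation

**Example 1** (the additional variable is needed): Let $f(x)=x_1+\sqrt{x_1^2+x_2}$ for $x_2>0$. For $k>0$ we have $f(x)>k$ exactly when $x_2+2kx_1-k^2>0$, and $\nabla f\ne0$, so $f$ is pseudo-concave. Formula (E) follows from the identity

$$ft-2x_1-2\sqrt{x_2(t-1)}=\Big(\sqrt{f\,(t-1)}-\sqrt{x_2/f}\Big)^2 .$$

Suppose that $\psi$ is strictly increasing and that $\psi\circ f=n/d$ is a concave-convex ratio on some nonempty open convex set. Each level set $S_k$ is an open segment. The concave function $n-\psi(k)d=d\,[\psi(f)-\psi(k)]$ vanishes on $S_k$. Also $d$ is affine on $S_k$: if $d$ is merely convex, then $\psi(k)>0$, and $d=n/\psi(k)$ is concave there as well.

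A concave or convex function that is affine on an open segment has the same one-sided directional derivatives at all points of the segment. We apply this twice in the direction of increasing $x_2$, using $\partial f/\partial x_2=1/[2(k-x_1)]$.

For $n-\psi(k)d$, this derivative is finite and positive by concavity, and it equals $d(x)\psi'_+(k)/[2(k-x_1)]$. Hence $d=c(f)(f-x_1)$ for some positive function $c$. The corresponding derivative of $d$ is then

$$\frac{c'_+(k)}2+\frac{c(k)}{2(k-x_1)},$$

which varies along $S_k$. This is a contradiction.

The next two examples have no denominator, even after a change of scale. For a strictly increasing function $\psi$ of one variable and a positive function $e$, put

$$Q(a,b)=e(a)\,e(b)\,\frac{\psi(b)-\psi(a)}{b-a}\qquad(a<b).$$

Rearranging (1.1) shows that $e$ is a denominator for $\psi$ if and only if

$$Q(a,b)\ge Q(b,c)\qquad\text{whenever }a<b<c.\tag{5.1}$$

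**Lemma 5.1**: Let $\psi$ be strictly increasing on an open interval $I\supseteq f(X)$. If $\psi$ has a denominator on $I$ and $\psi\circ f$ has a denominator on $X$, then $f$ has a denominator on $X$.

**Proof**: Let $e$ and $d$ be the given denominators, and put $q(c)=\inf_{b<c}Q(b,c)$. By (5.1), $q$ is positive and $Q(a,b)\le q(a)$. Also $Q(b,c)\ge q(c)$. With $E=q/e$, it follows that

$$\frac{\psi(b)-\psi(a)}{\psi(c)-\psi(b)}\le\frac{b-a}{c-b}\cdot\frac{E(a)}{E(c)}\qquad(a\le b<c).$$

Hence $\kappa_{\psi\circ f}(x,x')\le\kappa_f(x,x')\,E(f(x))/E(f(x'))$. By (1.2), $d\cdot E(f)$ is a denominator for $f$. //

If $f$ maps some segment of $X$ affinely onto $I$, the first hypothesis of the lemma follows from the second by restriction. In that situation no change of scale can create a denominator.

**Example 2** (no weaker modulus suffices): Let $\omega$ be concave and increasing, with $\omega(t)\to0$ and $\omega(t)/t\to+\infty$ as $t\to0$. An instance is $\omega(t)=t^\alpha$ with $0<\alpha<1$. We construct a pseudo-concave $f$ without stationary points, whose gradient has modulus of continuity $O(\omega)$ on compact sets, such that no strictly increasing transform of $f$ has a denominator on the unit square. The argument uses cross-ratio distortion, a standard tool of one-dimensional dynamics [11].

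For each $i\ge1$ choose $t_i$ with $2^{i+4}t_i\le\omega(t_i)\le1/2$, and take $\lceil1/\omega(t_i)\rceil$ closed intervals of length $t_i$. The total length is at most $1/8$. Place all these intervals from left to right in $(1/3,2/3)$, with gaps between them, and call them $I_j=[a_j,a_j+\ell_j]$. The numbers $\omega_j=\omega(\ell_j)$ tend to zero and have infinite sum.

Let $\beta$ be a $C^\infty$ function supported in $[0,1]$, with $|\beta'|\le1$ and $\beta(1/3)=-\beta(2/3)=\beta_0>0$. Put

$$h(k)=k+\sum_j\omega_j\ell_j\,\beta\Big(\frac{k-a_j}{\ell_j}\Big).$$

Then $h$ is $C^1$ and $|h'-1|\le1/2$. Moreover $h'$ has modulus $O(\omega)$, because $\omega_jt/\ell_j\le\omega(t)$ for $t\le\ell_j$ and $h'=1$ at the ends of each $I_j$. Define $f$ on $R\times(-2,2)$ by

$$x_1=f+x_2\,[h(f)-f].$$

Its level sets are line segments, and $\nabla f=(1,\,f-h(f))/[1+x_2(h'(f)-1)]$. Thus $f$ is pseudo-concave and has the stated regularity.

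Suppose that some $\psi\circ f$ has a denominator on $X=(0,1)\times[0,1]$. Here $f(X)=(0,1)$ and $f=x_1$ on the bottom edge, so $f$ has a denominator by Lemma 5.1. On the top edge $f=h^{-1}(x_1)$, so $h^{-1}$ has one. Applying the lemma to the affine function $h^{-1}\circ h$ shows that $h$ has one.

Form $Q$ for $h$, and let $a<b<c<c'$ be the endpoints and trisection points of $I_j$. The denominators cancel in

$$r_j=\frac{Q(a,b)\,Q(c,c')}{Q(b,c)\,Q(a,c')}=\frac{(1+3\beta_0\omega_j)^2}{1-6\beta_0\omega_j}\ge1+6\beta_0\omega_j .$$

Let $q_j$ be the value of $Q$ on the gap between $I_j$ and $I_{j+1}$. For $j\ge2$, condition (5.1) places all four values of $Q$ above between $q_j$ and $q_{j-1}$. Hence $r_j\le(q_{j-1}/q_j)^2$. Condition (5.1) also gives $q_j\ge Q(2/3,3/4)>0$. Thus $\prod r_j$ is finite, contradicting $\sum\omega_j=+\infty$.

The same computation shows that the exponential in Remark (2) of section 2 cannot in general be avoided. Use $J$ intervals of length $1/(6J)$, and replace each $\omega_j$ by $1/2$. Then $h$ is $C^\infty$, with $1/2\le h'\le3/2$ and $|h''|=O(J)$. Every denominator $e$ for $h$ satisfies

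$$9\,(\sup e/\inf e)^4\ge(q_1/q_{J-1})^2\ge(1+3\beta_0)^{J-2}.$$

The reformulation can therefore be badly conditioned, and we make no claim about its computational efficiency.

**Example 3** (two linear ratios): Let

$$f(x)=\min\{x_1,\ x_2/x_3\}\quad\text{on}\quad X=\{x:\ 1<x_1<2,\ \ x_3<x_2<2x_3,\ \ 1\le x_3\le2\}.$$

At $x(k,\tau)=(k,k\tau,\tau)$ we have $f=k$. Since $f$ is affine on the segment $\tau=1$, no strictly increasing transform of $f$ has a denominator unless $f$ itself has one, say $d$.

Let $k<k'$, and consider the midpoint of $x(k,\tau)$ and $x(k',\tau')$. There $x_1$ is the mean of $k$ and $k'$ with equal weights, and $x_2/x_3$ is their mean with weights $\tau$ and $\tau'$. By (1.1), both must be at least the mean weighted by $d$. Therefore

$$d(x(k',\tau'))\le\min\{1,\ \tau'/\tau\}\ d(x(k,\tau)).$$

Pass from $x(4/3,2)$ to $x(5/3,2)$ in $2J$ steps, with $k$ increasing and $\tau$ alternating between $2$ and $1$. This gives $d(x(5/3,2))\le2^{-J}d(x(4/3,2))$ for every $J$, which is impossible.

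By Theorem 1.1, every positive choice of $d$ in Examples 2 and 3 leaves a duality gap for some linear constraints with a Slater point. By Theorem 4.1, the max-min objectives of generalized linear fractional programming [9] cannot in general be written as value functions of a solvable concave-convex program with a single ratio, however many variables are added.
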